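\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\re}{r_{\mathrm e}}
\newcommand{\ro}{r_{\mathrm o}}
\newcommand{\ls}{\lesssim_*}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{var}

\title{\bf A Self-Consistent Resistance Formula for\\ Noisy Sorting from Fixed Pairwise Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ items with a uniformly random ranking are compared once along each edge of a fixed graph, and that each comparison is correct with probability $1/2+\lambda$. We give a formula for the smallest achievable probability of misordering any given pair of items. It is a distance $\rho$ whose square is an effective resistance built from the \emph{square root} of a weighted Laplacian, where the edge weights are themselves $\lambda^2/\rho$. On every graph the formula is correct up to a power of $\kappa\log n$, and a polynomial-time estimator attains it for all pairs at once. The coherence $\kappa$ is the maximum over the vertices of a quantity whose average never exceeds $18$. It is bounded for all vertex-transitive graphs, and for regular expanders of arbitrary sizes linked by a bounded-degree graph. For such topologies we obtain the Kendall tau and Frobenius risks up to logarithmic factors, including their dependence on $\lambda$. The rates can be polynomially faster than the bounds given by the degree sequence.
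\end{abstract}

\section{Introduction}

A ranking often has to be inferred from comparisons whose schedule was fixed in advance. Teams play mostly within their leagues, and products are mostly compared with similar products. For parametric models the effect of the schedule is well understood: the uncertainty about two items is governed by the effective resistance between them in the comparison graph. This paper finds the corresponding quantity for noisy sorting, the basic permutation-based model.

Pananjady, Mao, Muthukumar, Wainwright and Courtade~\cite{PMMWC} showed that noisy sorting is impossible on many natural graphs if an adversary chooses the ranking, and possible if the ranking is random. In the latter setting they bounded the normalized Kendall tau risk by a multiple of $(\lambda n)^{-1}\sum_v d_v^{-1/2}$, where the $d_v$ are the degrees. They also showed that unions of cliques attain this bound for constant $\lambda$. This identifies the hardest graphs, but not the risk of a given graph. Among $d$-regular graphs, both $1/\sqrt d$ and $1/d$ occur. They asked for an estimator that does for partial comparisons what the rate-optimal algorithm of Braverman and Mossel~\cite{BM} does for the complete graph.

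\paragraph{Our Contributions:}
Let $L$ be the Laplacian of the graph with edge weights $c_{uv}$, and let $L_u$ be the Laplacian of the edges at $u$ alone. Consider the equations
\begin{equation}\label{eq:main}
\rho(u,v)^2=(e_u-e_v)^\top\big[(I+L)^{1/2}+L_u+L_v\big]^{-1}(e_u-e_v),
\qquad c_{uv}=\frac{\lambda^2}{\rho(u,v)}\ \text{ on edges}.
\end{equation}
They have a unique solution, which a simple iteration computes (Proposition~\ref{prop:fixed}). Theorem~\ref{thm:lower} shows that every estimator misorders $u$ and $v$ with probability at least of order $\rho(u,v)$. Theorem~\ref{thm:upper} gives a polynomial-time estimator that achieves this probability for all pairs, up to logarithmic factors. Summing over pairs gives the Kendall tau and Frobenius risks.

Both theorems hold on every graph, but they lose powers of a coherence parameter $\kappa$. They therefore settle the question of~\cite{PMMWC}, up to logarithms, for graphs of polylogarithmic coherence. This class includes all vertex-transitive graphs and many highly irregular ones. It excludes graphs in which a few vertices carry far more than their share of the information, and Section~\ref{sec:graphs} shows that some such exclusion is needed for~\eqref{eq:main} to be correct.

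\paragraph{Related Work:}
Mao, Weed and Rigollet~\cite{MWR} found the minimax rate of noisy sorting when pairs are sampled uniformly at random, and named structured sampling as an open direction. Our estimator borrows an idea from their multistage algorithm: comparisons whose correct outcome is already clear are replaced by that outcome, over $\log\log n$ rounds. Cantwell and Moore~\cite{CM} study posterior rankings on general graphs by belief propagation, with the same continuous representation of a permutation that we use. For parametric models, the role of the Laplacian was established in~\cite{HOX,Shah} and that of effective resistance in~\cite{HOS,Chen}; see~\cite{HLX,YM} for recent results on general graphs. Those results involve the Laplacian itself, with no square root and no self-consistency.

Several of our tools adapt known ideas. The fixed point in~\eqref{eq:main} and its contraction proof resemble those for Lewis weights~\cite{CP}. Coherence plays the role it has in matrix completion~\cite{CR}, and the bound on its average is an analogue of Foster's theorem (see~\cite{LP}). The square root arises by harmonic extension in an extra variable, as in~\cite{CS}. The lower bound combines a van Trees argument~\cite{GL} with the noise operator on the cube~\cite{OD}. The upper bound samples an electrical network in the manner of spectral sparsification~\cite{SS}.

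\paragraph{Notation:}
We write $e_u$ for a standard basis vector, $|h|$ for the Euclidean norm and $\preceq$ for the semidefinite order. The letters $C,C_0,C_1,\dots$ denote universal constants, and $\lesssim,\gtrsim,\asymp$ hide such constants. We use freely that the matrix square root is operator monotone. Throughout, $n\ge2$.

\section{Background and Problem Formulation}

\subsection{Observation model}

The items are the vertices of a known graph $G=(V,E)$ with $V=\{1,\dots,n\}$. The ranking $\pi^*$ is uniformly random, which is equivalent to the average-case design of~\cite{PMMWC}. We generate it by sorting independent uniform \emph{positions} $x_u\in[0,1]$ in decreasing order. For each edge we observe one sign $Y_{uv}=-Y_{vu}\in\{\pm1\}$. Given $x$, these signs are independent, and
\[
\E[Y_{uv}\mid x]=2\lambda\,\sgn(x_u-x_v).
\]
The parameter $\lambda\in(0,0.49]$ is known. The matrix of comparison probabilities is $M^*_{uv}=1/2+\lambda\sgn(x_u-x_v)$. The Kendall tau distance $\mathsf{KT}$ counts the pairs on which two rankings disagree. We write $\mathsf p(u,v)$ for the smallest error probability of any guess of $\sgn(x_u-x_v)$ based on $Y$.

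\subsection{Weightings, resistance and coherence}

A \emph{weighting} is a symmetric nonnegative matrix $c$ supported on $E$. It defines $L$ and $L_u$ through
\[
h^\top Lh=\sum_{u<w}c_{uw}(h_u-h_w)^2,\qquad h^\top L_uh=\sum_wc_{uw}(h_u-h_w)^2 .
\]
For $u\ne v$, let
\begin{equation}\label{eq:rho}
\rho_c(u,v)=\max\big\{h_u-h_v:\ h^\top\big((I+L)^{1/2}+L_u+L_v\big)h\le1\big\}.
\end{equation}
This is the first formula in~\eqref{eq:main}. We call $c$ \emph{admissible} if $c_{uv}\,\rho_c(u,v)\le\lambda^2$ on every edge.

Let $D$ be diagonal with entries $D_u=1+\sum_wc_{uw}$, and let $m_u=(c_{uw}/D_u)_{w\in V}$. Put $S_\pm=(D\pm c)^{1/2}$ and $\|h\|_\pm^2=h^\top S_\pm^{-1}h$. Note that $S_-=(I+L)^{1/2}$ and $I\preceq D\pm c\preceq2D$. For $u\neq v$, define
\begin{gather*}
r(u,v)^2=\frac1{D_u}+\frac1{D_v}+\|m_u-m_v\|_-^2,\\
\re(u,v)^2=r(u,v)^2+\|m_u-m_v\|_+^2,\qquad
\ro(u,v)^2=r(u,v)^2+\|m_u+m_v\|_+^2 .
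\end{gather*}
The distance $r$ is a proxy for $\rho_c$. Its variants $\re$ and $\ro$ refer to the bipartite double cover of $G$, with $u$ and $v$ on the same side and on opposite sides respectively. The \emph{coherence} of $c$ is
\[
\kappa(c)=\max\{1,\kappa_1,\dots,\kappa_n\},\qquad\text{where}\quad \kappa_u=\sum_wc_{uw}\,\ro(u,w)^2 .
\]
Thus $\kappa_u$ adds up conductance times resistance over the edges at $u$. It is large if $u$ is a bottleneck, or if $u$ takes part in unusually many comparisons that the remaining data cannot predict.

\section{Main results}

We begin with the equations themselves. All proofs are in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:fixed}
The following hold for every graph $G$ and every $\lambda$.

(a) Exactly one weighting $c^*$ satisfies $c^*_{uv}\,\rho_{c^*}(u,v)=\lambda^2$ on all edges. Every admissible $c$ satisfies $c\le c^*$ and $\rho_c\ge\rho_{c^*}$. The iteration $c_{uv}\leftarrow\lambda^2/\rho_c(u,v)$, started at zero, stays admissible and converges geometrically to $c^*$.

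(b) Every admissible weighting satisfies $\frac1n\sum_u\kappa_u\le18$.
\end{proposition}

We write $\rho=\rho_{c^*}$ and $\kappa=\kappa(c^*)$ unless stated otherwise. By uniqueness, $c^*$ is invariant under the automorphisms of $G$. Hence $\kappa\le18k$ whenever every orbit has at least $n/k$ vertices. In particular, $\kappa\le18$ for every vertex-transitive graph.

\subsection{Average-case design: a lower bound for every pair}

\begin{theorem}\label{thm:lower}
For every graph $G$ and all distinct $u,v\in V$, we have
\[
\mathsf p(u,v)\gtrsim\kappa^{-5/2}\rho(u,v).
\]
\end{theorem}

The following heuristic explains~\eqref{eq:main}. Move each item $a$ from $x_a$ to $x_a+H_a(x_a)$. The uniform prior charges $\int|H'|^2$ for this move. An edge $ab$ is informative only when $|x_a-x_b|\lesssim\rho(a,b)$, which has probability about $\rho(a,b)$. It then charges $\lambda^2(H_a-H_b)^2/\rho(a,b)^2$. On average the edges therefore charge $\int H^\top LH$, with weights $\lambda^2/\rho$. The cheapest profile $H$ that takes a value $h$ at one point and vanishes at $0$ and $1$ costs about $h^\top(I+L)^{1/2}h$. Finally, $u$ and $v$ are known to sit at that point, so their edges are charged in full.

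This reasoning is circular, since it assumes the uncertainty $\rho$ on every edge. The proof replaces the circle by a contracting recursion over slightly less noisy experiments.

\subsection{Average-case design: an efficient estimator}

The Embed-Route-Place estimator maintains estimates of the differences $x_u-x_v$. For nearby items their errors are at most about $Kr(u,v)$, and each round reduces $K$ to about $\sqrt K$. A round draws fresh disjoint random sets of items, called \emph{nodes}, \emph{rulers} and \emph{anchors}. It rests on an exact identity: for a fresh ruler $b$, the indicator $\ind\{x_b<x_a\}$ has conditional mean $x_a$. Many weak measurements can therefore be averaged without bias. For a pair $u,v$, a round has three steps, which Section~\ref{sec:upper} specifies in full.
\begin{enumerate}
\item[(1)] {\bf Embedding step:} Find positions for $u$, $v$ and the nodes that agree with the current estimates.
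\item[(2)] {\bf Routing step:} Find a unit flow from $u$ to $v$ along edges between nodes and rulers that minimizes a bound on the variance. Sum the denoised comparisons against this flow.
\item[(3)] {\bf Placement step:} Such flows use only paths of even length. If odd paths are better, route from $u$ to anchors adjacent to $v$, and locate $v$ among them.
\end{enumerate}

\begin{theorem}\label{thm:upper}
For every graph $G$ and every admissible weighting $c$, the estimator runs in time polynomial in $n$ and returns a ranking $\widehat\pi$ such that, for all distinct $u,v$,
\[
\Pr\{\widehat\pi\text{ misorders }u\text{ and }v\}\le\big(\kappa(c)\log_2(2n)\big)^{C}\rho_c(u,v).
\]
\end{theorem}

With $c=c^*$, the two theorems determine every $\mathsf p(u,v)$ up to a power of $\kappa\log n$. They also determine the risks studied in~\cite{PMMWC}.

\begin{corollary}\label{cor:risk}
Let $\bar\rho=n^{-2}\sum_{u\ne v}\rho(u,v)$. Up to universal constants, both
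\[
\inf_{\widehat\pi}\frac1{n^2}\,\E\,\mathsf{KT}(\widehat\pi,\pi^*)
\qquad\text{and}\qquad
\inf_{\widehat M}\frac1{\lambda^2n^2}\,\E\|\widehat M-M^*\|_F^2
\]
lie between $\kappa^{-5/2}\bar\rho$ and $(\kappa\log_2(2n))^C\bar\rho$.
\end{corollary}

Indeed, thresholding $\widehat M_{uv}$ at $1/2$ shows that its mean squared error is at least $\lambda^2\mathsf p(u,v)$. Conversely, the matrix built from $\widehat\pi$ has squared error $8\lambda^2\mathsf{KT}(\widehat\pi,\pi^*)$.

\section{Dependence on graph topologies}\label{sec:graphs}

A \emph{league graph} has its vertices divided into leagues $V_i$ of arbitrary sizes $n_i$. League $i$ induces a $d_i$-regular graph whose nontrivial adjacency eigenvalues are at most $d_i/2$ in absolute value, a clique for example. We assume $a_i:=\lambda^2d_i\ge1$. The edges between leagues form any graph of bounded degree, and the constants below may depend on that bound.

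\begin{proposition}\label{prop:league}
A league graph has $\kappa\lesssim1$. Let $w_{ij}$ be the total $c^*$-weight between leagues $i$ and $j$, let $\beta_{ij}=e_i/\sqrt{n_i}-e_j/\sqrt{n_j}$, and let $\Lambda=\sum_{i<j}w_{ij}\beta_{ij}\beta_{ij}^\top$. For distinct $u\in V_i$ and $v\in V_j$,
\[
\rho(u,v)^2\asymp a_i^{-2}+a_j^{-2}+\beta_{ij}^\top(I+\Lambda)^{-1/2}\beta_{ij}.
\]
\end{proposition}

\noindent(1) {\bf Regular expanders:} With one league, $\rho\asymp1/(\lambda^2d)$ for all pairs. The degree bound of~\cite{PMMWC} is $1/(\lambda\sqrt d)$.

\medskip\noindent(2) {\bf Two cliques and a matching:} Join two cliques of size $n/2$ by $k$ disjoint edges. For a pair on opposite sides, $\rho^2\asymp(\lambda^2n)^{-2}+n^{-1}(1+\lambda^2k/(n\rho))^{-1/2}$. Therefore
\[
\bar\rho\asymp\frac1{\lambda^2n}+\min\big\{n^{-1/2},\,(\lambda^2kn)^{-1/3}\big\}.
\]
For constant $\lambda$, one extra comparison per item improves the risk from $n^{-1/2}$ to $n^{-2/3}$.

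\medskip\noindent(3) {\bf Two cliques linked through small leagues:} Let $\lambda$ be constant and $n^{2/3}\le k\le n^{4/5}$. Put $k$ items into cliques of size $\sqrt n$, and the rest into two equal large cliques. Give each of the $k$ items its own neighbor in each large clique. Let $\delta$ be the value of $\rho$ on these edges, and $\varepsilon$ its order between the large cliques. The matrix $\Lambda$ has the eigenvector $\beta_{12}$ with eigenvalue of order $k/(n\delta)$, and its other nonzero eigenvalues are of order $1/\delta$. Hence
\[
\varepsilon^2\asymp n^{-1}\big(1+k/(n\delta)\big)^{-1/2},\qquad \delta^2\asymp n^{-1}+\sqrt{\delta/n}.
\]
This gives $\delta\asymp n^{-1/3}$ and $\bar\rho\asymp\varepsilon\asymp n^{-1/3}k^{-1/4}$. At $k=n^{4/5}$ the risk is $n^{-8/15}$, against $n^{-3/5}$ in example~(2). Yet in both graphs the minimum edge cut and the minimum vertex cut between the large cliques equal $k$. So the risk is determined neither by these cuts nor by the worst pair. It depends on how well the intermediate items can be located.

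\medskip\noindent(4) {\bf Band graphs:} Place the items on a cycle and join those within distance $d/2$, where $d<n$ is even and $a=\lambda^2d\ge1$. The graph is vertex-transitive. Give each edge weight $\epsilon\lambda^2a$, and let $p_\theta=\frac2d\sum_{j=1}^{d/2}\cos j\theta$ for the Fourier frequencies $\theta\in(-\pi,\pi]$. Since $1-p_\theta\gtrsim\min\{1,d^2\theta^2\}$ and $\frac1n\sum_\theta p_\theta^2=1/d$,
\[
\|m_u-m_v\|_-^2\le\frac1n\sum_{\theta\ne0}\frac{p_\theta^2\,|1-e^{i\theta(u-v)}|^2}{a\sqrt{\epsilon(1-p_\theta)}}\lesssim\frac{\log n}{\sqrt\epsilon\,ad},
\]
with no logarithm for adjacent pairs. By Lemma~\ref{lem:basic}(a) below, the weighting is admissible for a small constant $\epsilon$, and $1/a\lesssim\rho\lesssim\sqrt{\log n}/a$ for all pairs. A band graph is thus nearly as good as an expander, although its ordinary effective resistances reach order $n/d^3$.

\medskip\noindent(5) {\bf A bottleneck:} Let two cliques of size about $n/2$ share one vertex, with $\lambda$ constant. The proof of Proposition~\ref{prop:league} gives $c^*\gtrsim n$ on both cliques. Then $L$ has spectral gap $\gtrsim n$, and Lemma~\ref{lem:basic}(a) gives $\rho\lesssim n^{-3/4}$. Now reveal which items lie above the shared vertex. On each side of it there remain two disjoint cliques, so Theorem~\ref{thm:lower} gives $\mathsf p\gtrsim n^{-1/2}$ across the cliques. Theorem~\ref{thm:upper} is therefore false without the factor involving $\kappa$.

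\section{Proofs}\label{sec:proofs}

\subsection{Some useful lemmas}

In this subsection $c$ is any admissible weighting and $\kappa=\kappa(c)$. Cauchy--Schwarz and the definition of $\kappa$ give, for $s\in\mathbb R$ and $h\in\mathbb R^V$,
\begin{equation}\label{eq:cs}
D_u(s-m_u\cdot h)^2\le s^2+\sum_wc_{uw}(s-h_w)^2,\qquad\qquad \sum_u\frac{c_{uw}}{D_u}\le\kappa .
\end{equation}
Let $S$ be positive definite, let $K>0$, and let $H$ be a path from $h$ to $0$. Differentiating $H^\top SH$ shows that
\begin{equation}\label{eq:trace}
h^\top Sh\le\int\big(K|H'|^2+K^{-1}H^\top S^2H\big).
\end{equation}
For the path $H(t)=e^{-tS}h$ on $t\ge0$, both $\int|H'|^2$ and $\int H^\top S^2H$ equal $\frac12h^\top Sh$.

The quantities $r,\re,\ro$ are Euclidean distances between the points $(e_u/\sqrt{D_u},m_u)$ or the points $(e_u/\sqrt{D_u},m_u,\pm m_u)$, in suitable norms. So $r$ satisfies the triangle inequality, and $\re(u,a)\le\ro(u,v)+\ro(v,a)$. Finally, put
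\[
Q_u(h)=\sum_wc_{uw}(h_w-m_u\cdot h)^2 .
\]

\begin{lemma}\label{lem:basic}
For distinct $u,v$, every $h\in\mathbb R^V$ and either sign, the following hold.

(a) $1/(3D_u)\le\rho_c(u,v)^2\le2r(u,v)^2$. Also $c_{uv}\le2\lambda^2\sqrt{D_u}$, $|m_u|^2\le D_u^{-1/2}$ and $D_u\le n^2$.

(b) $\sum_w(m_w\cdot h)^2\le\kappa|h|^2$ and $Q_u(h)\le5\kappa\,h^\top S_\pm h$.

(c) $r(u,v)^2\lesssim\kappa\,\rho_c(u,v)^2$ and $\min\{\re(u,v),\ro(u,v)\}^2\lesssim\kappa\,r(u,v)^2$.
\end{lemma}

\begin{proof}
(a) Since $e_u^\top S_-e_u\le\sqrt{D_u}$, the form in~\eqref{eq:rho} is at most $3D_u$ at $h=e_u$. This gives the first inequality. For the second, write
\[
h_u-h_v=(h_u-m_u\cdot h)-(h_v-m_v\cdot h)+(m_u-m_v)\cdot h,
\]
and use~\eqref{eq:cs}, the bound $h_u^2+h_v^2\le h^\top S_-h$, and Cauchy--Schwarz. Admissibility now gives $c_{uv}\le2\lambda^2\sqrt{D_u}\le\frac12\sqrt{D_u}$, which implies the last two bounds.

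(b) The first claim follows from Jensen's inequality and~\eqref{eq:cs}. Let $H(t)=e^{-tS_\pm}h$ and $\zeta=D^{-1}(D\pm c)H$. Then $\zeta^\top D\zeta\le2H^\top S_\pm^2H$ and $|\zeta'|\le(1+\sqrt\kappa)|H'|$. Hence
\begin{equation}\label{eq:self}
\sum_w\sqrt{D_w}\,(h_w\pm m_w\cdot h)^2\le2\Big(\int\zeta^\top D\zeta\Big)^{1/2}\Big(\int|\zeta'|^2\Big)^{1/2}\le3\sqrt\kappa\,h^\top S_\pm h .
\end{equation}
Now $h_w-m_u\cdot h=(h_w\pm m_w\cdot h)-(m_u\pm m_w)\cdot h$. Using $c_{uw}\le\frac12\sqrt{D_w}$ for the first term and the definition of $\kappa_u$ for the second, we get $Q_u(h)\le(3\sqrt\kappa+2\kappa)h^\top S_\pm h$.

(c) Let $h^\top S_-h=1$. Replace its entries at $u$ and $v$ by $m_u\cdot h$ and $m_v\cdot h$. By (b) and~\eqref{eq:self}, the form in~\eqref{eq:rho} is $O(\kappa)$ at the new vector. So $\|m_u-m_v\|_-^2\lesssim\kappa\rho_c(u,v)^2$, and (a) completes the first claim.

For the second, let $\delta=\min_\pm\|m_u\pm m_v\|_+$. Two lines through the origin have a common unit vector within $45$ degrees of both. So some $g$ with $g^\top S_+g=1$ has $|(m_u\pm m_v)\cdot g|\ge\delta/\sqrt2$ for both signs. Equivalently, $\big||m_u\cdot g|-|m_v\cdot g|\big|\ge\delta/\sqrt2$. Let $h$ be the entrywise absolute value of $g$. Taking absolute values along the path $e^{-tS_+}g$ and applying~\eqref{eq:trace} gives $h^\top S_-h\le1$. Moreover,
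\[
0\le m_u\cdot h-|m_u\cdot g|\le\sqrt{Q_u(g)/D_u}\le\sqrt{5\kappa/D_u},
\]
and likewise for $v$. Hence $\delta\lesssim\sqrt\kappa\,r(u,v)$.
\end{proof}

We use the matrix Chernoff bound in the following form, which includes the scalar case.

\begin{lemma}[Tropp~\cite{Tropp}]\label{lem:chernoff}
Let $\mathcal A$ be a positive definite quadratic form in dimension at most $2n^2$. Let $X_i$ be a finite adapted sequence of random quadratic forms with $0\le X_i\le\beta\mathcal A$. Put $\bar X=\sum_i\E[X_i\mid\mathrm{past}]$. With probability at least $1-n^{-30}$,
\[
\tfrac12\bar X-C\beta(\log n)\mathcal A\ \le\ \sum_iX_i\ \le\ 2\bar X+C\beta(\log n)\mathcal A .
\]
\end{lemma}

To obtain this form, normalize so that $\beta\mathcal A=I$. Corollary~3.3 and Lemma~5.8 of~\cite{Tropp} state that $\E\tr e^{Z+X}\le\tr e^{Z+\log\E e^X}$ for fixed symmetric $Z$, and that $\E e^{\theta X}\preceq I+(e^\theta-1)\E X$ for $0\preceq X\preceq I$. Applied term by term, they bound $\E\tr\exp(\theta\sum_iX_i-(e^\theta-1)\bar X)$ by the dimension. Take $\theta=\pm1$ and apply Markov's inequality.

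\subsection{Proof of Proposition~\ref{prop:fixed}}

(a) The map $\Phi(c)_{uv}=\lambda^2/\rho_c(u,v)$ on edges is increasing, and $\Phi(sc)\le\sqrt s\,\Phi(c)$ for $s\ge1$. On positive weightings it therefore halves the complete metric $\max_{uv\in E}|\log(c_{uv}/c'_{uv})|$. This gives existence, uniqueness and geometric convergence. Admissibility means $c\le\Phi(c)$. The iterates of an admissible $c$ thus increase, stay admissible, and converge to $c^*$.

(b) The terms $1/D_u+1/D_w$ contribute at most $2n$ to $\sum_u\kappa_u$. For each sign,
\[
\sum_{u,w}c_{uw}\|m_u\pm m_w\|_\pm^2\le2\tr(XS_\pm^{-1}),\qquad X=cD^{-1}(D\pm c)D^{-1}c .
\]
The spectrum of $D^{-1/2}cD^{-1/2}$ lies in $[-1,1]$, so $X\preceq D\pm c$ and $X\preceq2cD^{-1}c$. Let $D_\omega=D+\omega^2I$, $N_\omega=D_\omega^{-1/2}cD_\omega^{-1/2}$ and $X_\omega=D_\omega^{-1/2}XD_\omega^{-1/2}$. Then $X_\omega\preceq I\pm N_\omega$. Split the eigenvectors of $N_\omega$ according to whether the eigenvalue exceeds $1/2$ in absolute value. This gives
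\[
\tr\big(X(D_\omega\pm c)^{-1}\big)\le2\tr X_\omega+4\tr N_\omega^2\le8\sum_{u,w}\frac{c_{uw}^2}{D_u(D_w+\omega^2)} .
\]
Since $S_\pm^{-1}=\frac2\pi\int_0^\infty(D_\omega\pm c)^{-1}d\omega$, we get $\tr(XS_\pm^{-1})\le8\sum_{u,w}c_{uw}^2/(D_u\sqrt{D_w})\le4n$. In total, $\sum_u\kappa_u\le2n+8n+8n$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Take $c=c^*$, and call the target pair $u_0,v_0$. Put
\[
r_0=r(u_0,v_0),\qquad\Psi(x)=\big(1+|x_{u_0}-x_{v_0}|/r_0\big)^{-2},\qquad\chi(t)=t(1-t).
\]
Note that $\E\Psi\le2r_0$. Let $\eta_k=2^{-k}/100$, $\gamma_1=2\lambda$ and $\gamma_{k+1}=\gamma_k/(1-\eta_k)$. Then $\gamma_k\le2\lambda/0.99<0.99$ for all $k$. Write $\E_k$ for expectation in the model with $\gamma_k$ in place of $2\lambda$. In each of these models, each outcome of a comparison has probability at least $1/200$ given $x$.

For a function $g$ of the comparisons and a set $P\supseteq\{u_0,v_0\}$ of items, let
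\[
\|g\|_k^2=\E_k[\Psi g^2],\qquad\bar g(x_P)=\E_k[g\mid x_P].
\]
For $u,w\in P$, the symbol $\int_{x_u=x_w}$ denotes integration over $x_{P\setminus\{u\}}$ with $x_u$ set to $x_w$. Let $\Theta_k\ge1$ be the least number such that
\begin{equation}\label{eq:theta}
\rho(u,w)\int_{x_u=x_w}\chi(x_w)\,\Psi\,\bar g^2\le\Theta_k\|g\|_k^2
\end{equation}
for all such $P$ with $|P|\le2k$, all edges $uw$ inside $P$, and all $g$ that do not depend on $Y_{uw}$. Informally, no statistic can detect a tie on an edge at a resolution finer than $\rho/\Theta_k$. Since $\max g^2\le200^{|E|}\,\E_k[g^2\mid x]$, we have $\sup_k\Theta_k<\infty$.

\begin{lemma}\label{lem:deform}
Let $P\supseteq\{u_0,v_0\}$ with $|P|\le2k$, and let $u,w\in P$ be distinct. Suppose that $g$ depends on no comparison inside $P$. Let $J$ be the integral of $\Psi\bar g^2$ over either one of the sets $\{x_u>x_w\}$ and $\{x_u<x_w\}$. Then
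\[
\rho(u,w)\int_{x_u=x_w}\chi(x_w)\,\Psi\,\bar g^2\lesssim kJ+\sqrt{k2^k\kappa\,\Theta_{k+1}J}\;\|g\|_k .
\]
\end{lemma}

We first deduce the theorem. For a general $g$, let $g_Z$ be obtained by fixing the comparisons inside $P$ to the values $Z$. Given $x$, those comparisons are independent of the others, and their law depends only on $x_P$. So $\bar g^2\le\sum_Z\bar g_Z^2$ and $\sum_Z\|g_Z\|_k^2\le200^{2k^2}\|g\|_k^2$. Apply the lemma to each $g_Z$, with $J\le\|g_Z\|_k^2$. This yields
\[
\Theta_k\le e^{Ck^2}\sqrt{\kappa\,\Theta_{k+1}} .
\]
The sequence $\Theta_k$ is bounded and $\sum_kk^22^{-k}$ converges, so iterating gives $\Theta_2\lesssim\kappa$.

Now let $g\in\{0,1\}$ indicate the guess $x_{u_0}<x_{v_0}$, and let $\varepsilon$ be its error probability. We may assume that $g$ ignores $Y_{u_0v_0}$, since fixing that comparison multiplies the error by at most $200$. Take $k=1$ and $P=\{u_0,v_0\}$. Apply the lemma to $g$ on $\{x_{u_0}>x_{v_0}\}$, and to $1-g$ on the other half. In both cases $J\le\varepsilon$ and the squared norm is at most $2r_0$. Since $\bar g^2+(1-\bar g)^2\ge1/2$, adding the two bounds gives
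\[
\rho(u_0,v_0)\lesssim\varepsilon+\kappa\sqrt{\varepsilon r_0}.
\]
By Lemma~\ref{lem:basic}(c), $r_0\lesssim\sqrt\kappa\,\rho(u_0,v_0)$. Hence $\varepsilon\gtrsim\kappa^{-5/2}\rho(u_0,v_0)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:deform}}

\paragraph{A vector field that separates $u$ from $w$.}
Let $h$ attain the maximum in~\eqref{eq:rho} for the pair $u,w$. Put $H^0(t)=e^{-|t|S_-}h$ for $t\in\mathbb R$. Then
\[
\int|(H^0)'|^2\le1,\qquad\int(H^0)^\top LH^0\le1,\qquad|H^0(t)|^2\le H^0(t)^\top S_-H^0(t)\le1 .
\]
For $p\in P$, let $\phi_p(t)$ be the average of $m_p\cdot H^0$ over $[t,t+D_p^{-1/2}]$, plus a constant. For $p\in\{u,w\}$ the constant is chosen so that $\phi_p(0)=h_p$, and otherwise it is zero. Lemma~\ref{lem:basic}(a) gives $|m_p\cdot(H^0(s)-H^0(t))|\le D_p^{-1/4}|s-t|^{1/2}$. For $p\in\{u,w\}$, inequality~\eqref{eq:cs} gives $|h_p-m_p\cdot h|\le D_p^{-1/2}$. Therefore
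\begin{equation}\label{eq:phi}
|\phi_p'|\le1,\qquad|\phi_p-m_p\cdot H^0|\le3D_p^{-1/2},\qquad|\phi_p|\le4 .
\end{equation}
Define a vector field on $[0,1]^P$ by $y_p=\chi(x_p)\phi_p(x_p-x_w)$. It is tangent to the boundary of the cube, and $y_u-y_w=\chi(x_w)\rho(u,w)$ when $x_u=x_w$. By~\eqref{eq:phi}, $|\operatorname{div}y|\lesssim k$ and $|y_{u_0}-y_{v_0}|\lesssim r_0+|x_{u_0}-x_{v_0}|$. Consequently $|\operatorname{div}(\Psi y)|\lesssim k\Psi$.

The function $\bar g$ is Lipschitz, because $g$ ignores the comparisons inside $P$. Apply the divergence theorem to $\Psi\bar g^2y$ on the chosen half of the cube, and then Cauchy--Schwarz. The lemma follows once we show that
\begin{equation}\label{eq:deriv}
\E\big[\Psi\,(y\cdot\nabla\bar g)^2\big]\lesssim k2^k\kappa\,\Theta_{k+1}\|g\|_k^2 .
\end{equation}

\paragraph{Moving the other items.}
Identify $g$ with its multilinear extension. For an edge $ab$ not inside $P$, let
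\[
G_{ab}(t)=\E_k\big[\partial g/\partial Y_{ab}\ \big|\ x_P,\ x_a=x_b=t\big],
\]
where $t$ is forced if an endpoint lies in $P$. Then $G_{ba}=-G_{ab}$. Set $G_{ab}=0$ on non-edges. The function $\E_k[g\mid x]$ is piecewise constant. It jumps by $2\gamma_k\E_k[\partial g/\partial Y_{ab}\mid x]$ when $x_a$ passes above $x_b$. Hence, for $p\in P$ and almost every $x_P$,
\[
\partial_p\bar g=2\gamma_k\sum_{b\notin P}G_{pb}(x_p).
\]
Let $H(t)=\chi(t)H^0(t-x_w)$, which vanishes at $0$ and $1$. For $a\notin P$, integration by parts in $x_a$ gives
\[
0=\E_k[gH_a'(x_a)\mid x_P]+2\gamma_k\sum_{p\in P}H_a(x_p)G_{ap}(x_p)+2\gamma_k\sum_{b\notin P}\int_0^1H_aG_{ab}.
\]
Adding these identities to $\sum_py_p\,\partial_p\bar g$, we obtain
\begin{align*}
y\cdot\nabla\bar g={}&\E_k\Big[g\sum_{a\notin P}H_a'(x_a)\ \Big|\ x_P\Big]
+2\gamma_k\sum_{p\in P,\,b\notin P}\big(y_p-H_b(x_p)\big)G_{pb}(x_p)\\
&+2\gamma_k\sum_{a<b;\ a,b\notin P}\int_0^1(H_a-H_b)G_{ab}.
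\end{align*}
Given $x_P$, the variables $H_a'(x_a)$ are independent and centered, with total variance $O(1)$. So the square of the first term is $O(\E_k[g^2\mid x_P])$. By Lemma~\ref{lem:basic}(b) and~\eqref{eq:phi},
\[
\sum_{p,b}\frac{c_{pb}}{\chi(x_p)}\big(y_p-H_b(x_p)\big)^2+\sum_{a<b}\int_0^1\frac{c_{ab}}\chi(H_a-H_b)^2\lesssim k\kappa .
\]
On edges, $\gamma_k^2/c_{ab}\lesssim\rho(a,b)$. Cauchy--Schwarz therefore gives
\begin{equation}\label{eq:pointwise}
(y\cdot\nabla\bar g)^2\lesssim\E_k[g^2\mid x_P]+k\kappa\Big[\sum_{p,b}\rho(p,b)\,\chi(x_p)G_{pb}(x_p)^2+\sum_{a<b}\rho(a,b)\int_0^1\chi\,G_{ab}^2\Big].
\end{equation}

\paragraph{Passing to the next experiment.}
For an edge $e$, let $g_e(Y')=(\partial g/\partial Y_e)((1-\eta_k)Y')$. This function ignores $Y'_e$, and $\E_{k+1}[g_e\mid x]=\E_k[\partial g/\partial Y_e\mid x]$. Multiply~\eqref{eq:pointwise} by $\Psi$ and integrate over $x_P$. The term of edge $e$ becomes the left side of~\eqref{eq:theta} for the function $g_e$, the set $P\cup e$ and the index $k+1$. The bracket thus contributes at most $\Theta_{k+1}\sum_e\|g_e\|_{k+1}^2$.

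Finally, let $Y'$ follow model $k+1$, and draw independent signs $Y_e$ with means $(1-\eta_k)Y'_e$. Then $Y$ follows model $k$, and each $Y_e$ has conditional variance at least $\eta_k$. Bessel's inequality gives $\E[g(Y)^2\mid Y',x]\ge\eta_k\sum_eg_e(Y')^2$. Hence $\sum_e\|g_e\|_{k+1}^2\le\eta_k^{-1}\|g\|_k^2$, which proves~\eqref{eq:deriv}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Let $\kappa=\kappa(c)$ and $\ell=\kappa\log_2(2n)\ge2$. Write $X\ls X'$ for $X\le\ell^CX'$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:cr}
c_{ab}\,r(a,b)\ls\lambda^2\qquad\text{and}\qquad r(a,b)\ge D_a^{-1/2}\ge1/n .
\end{equation}
Fix a large constant $C_0$, and then a much larger constant $C_1$. Let $q=\ell^{-C_0}$. The parameter $K$ always satisfies $K\ge\ell^{C_1}$. ``With high probability'' means with probability $1-O(n^{-20})$.

We form $O(\log^2n)$ disjoint \emph{layers}. Each item independently joins any given layer with probability $q$, and joins none with probability at least $1/2$. We also add two dummy items at the known positions $0$ and $1$. For a dummy $v$, set $r(u,v)=\re(u,v)=D_u^{-1/2}$. A pair may contain one dummy.

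An estimate $\Delta_{uv}$ is \emph{$K$-accurate} if
\[
|\Delta_{uv}-(x_u-x_v)|\le\tfrac1{10}|x_u-x_v|+Kr(u,v).
\]
For a union $W$ of layers, it is \emph{$W$-local} if it uses only comparisons $Y_{aw}$ with $w\in W$ and $a\in W\cup\{u,v\}$.

To \emph{embed} a set $U$ of items means to solve the linear program
\[
z\in[0,1]^U,\qquad|z_a-z_{a'}-\Delta_{aa'}|\le\tfrac19|\Delta_{aa'}|+2Kr(a,a')\quad\text{for all pairs},
\]
where the dummies are included at their known positions. If the estimates are $K$-accurate, then $x$ is feasible, and every solution satisfies
\begin{equation}\label{eq:distort}
|(z_a-z_{a'})-(x_a-x_{a'})|\le\tfrac14|x_a-x_{a'}|+4Kr(a,a')\quad\text{for all pairs}.
\end{equation}

\begin{lemma}\label{lem:round}
Suppose we have $W$-local estimates for all pairs outside $W$. Add $O(\log n)$ layers to $W$ to form $W'$. In polynomial time we can compute $W'$-local estimates for all pairs outside $W'$ with the following property. Outside an event of probability $O(n^{-15})$, if all old estimates are $K$-accurate, then all new ones are $\ell^{C_2}\sqrt K$-accurate.
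\end{lemma}

To deduce the theorem, take $C_2\ge C_1$. Start with $W=\emptyset$ and the zero estimates, which are $K$-accurate for $K=\max\{n,\ell^{C_1}\}$. After $\lceil\log_2\log_2n\rceil$ rounds, $K\ls1$. Repeat the whole procedure with $O(\log n)$ independent choices of layers, so that with high probability every pair avoids the layers at least once. Embed $V$ and sort $z$ in decreasing order. Outside an event of probability $O(n^{-10})$, inequality~\eqref{eq:distort} shows that a misordered pair has $|x_u-x_v|\le6Kr(u,v)$. This has probability at most $12Kr(u,v)\ls\rho_c(u,v)$. The exceptional event is negligible because $\rho_c\ge1/(2n)$. \qed

\subsubsection{Proof of Lemma~\ref{lem:round}}

The new layers are a set $A$ of nodes, sets $B_1,\dots,B_T$ of rulers with $T=\lceil C\log n\rceil$, and a set $A'$ of anchors. Call an item $a$ \emph{light} if $D_a<K$, and \emph{heavy} otherwise. If a pair contains a light item, then the estimate $0$ has error at most $1\le\sqrt K\,r$, and we use it. We also output $0$ whenever a step below is infeasible.

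\paragraph{Embedding and routing.}
Fix a pair $u,v$ outside $W$, $A$ and the ruler sets, with no light item. Let $U=A\cup\{u,v\}$ and $\sigma=e_u-e_v$. If $v$ is a dummy, take $U=A\cup\{u\}$ and $\sigma=e_u$, and subtract the known $x_v$ at the end. Embed $U$ to obtain $z$.

Let $B$ be one of the ruler sets. A \emph{flow} is an array $(f_{ab})_{a\in U,b\in B}$, supported where $c_{ab}>0$, with $\sum_bf_{ab}=\sigma_a$ for all $a$. Put $F_b^z(t)=\sum_af_{ab}\ind\{t<z_a\}$ and
\[
\cV(f;z)=\sum_{b\in B}\Var(F_b^z)+\sum_{a,b}\theta_a\frac{f_{ab}^2}{c_{ab}},\qquad
\theta_a=\begin{cases}K^2&a\in A,\\K&a\in\{u,v\},\end{cases}
\]
where the variance is over uniform $t\in[0,1]$. Choose the flow that minimizes $\cV(f;z)$, which is a least squares problem. Compute $\sum_{a,b}f_{ab}\widehat I_{ab}$, where
\[
\widehat I_{ab}=\begin{cases}\ind\{\Delta_{ab}>0\}&\text{if }|\Delta_{ab}|>Kr(a,b),\\ \frac12+Y_{ab}/(4\lambda)&\text{otherwise.}\end{cases}
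\]
The \emph{routed estimate} $\Delta^{\mathrm e}_{uv}$ is the median of these sums over the $T$ ruler sets.

Let $\bar x_a$ be the multiple of $1/n$ nearest to $x_a$. The analysis needs two lemmas, proved below.

\begin{lemma}\label{lem:robust}
With high probability over $A$ and $x_A$, for all flows $f$ and all $z\in[0,1]^U$ satisfying~\eqref{eq:distort}, we have $\cV(f;z)\ls\cV(f;x)\ls\cV(f;z)$.
\end{lemma}

\begin{lemma}\label{lem:flow}
With high probability over $A$, $B$ and $x_A$, every pair as above has a flow $f$ with
\[
\cV(f;\bar x)\ls K\re(u,v)^2+\re(u,v)|x_u-x_v| .
\]
\end{lemma}

Both $z$ and $\bar x$ satisfy~\eqref{eq:distort} when the old estimates are accurate. So for the chosen flow, $\cV(f;x)$ obeys the bound of Lemma~\ref{lem:flow}.

Condition on the layers, the positions of all non-rulers, and the comparisons among non-rulers. By locality this fixes the flows, while the ruler positions remain independent and uniform. If $\Delta_{ab}$ is $K$-accurate, then $\widehat I_{ab}$ equals
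\[
I_{ab}=\ind\{x_b<x_a\}+\omega_{ab}\Big(\frac12+\frac{Y_{ab}}{4\lambda}-\ind\{x_b<x_a\}\Big),
\]
where $\omega_{ab}$ indicates that $|\Delta_{ab}|\le Kr(a,b)$ and $|x_a-x_b|\le3Kr(a,b)$. No old estimate uses any of these $Y_{ab}$. So given all positions and all old estimates, the brackets are independent and centered, with variance at most $\lambda^{-2}$. Therefore $\sum f_{ab}I_{ab}$ has mean exactly $\sigma\cdot x$. By~\eqref{eq:cr}, its variance is at most
\[
\sum_b\Var(F_b^x)+\sum_{a,b}f_{ab}^2\,\frac{6Kr(a,b)}{\lambda^2}\ls\cV(f;x).
\]
These sums are conditionally independent across the $T$ ruler sets. Apply Chebyshev's inequality to each, take the median, and use the inequality of arithmetic and geometric means. With high probability, either some old estimate is inaccurate or
\begin{equation}\label{eq:even}
|\Delta^{\mathrm e}_{uv}-(x_u-x_v)|\le\tfrac1{100}|x_u-x_v|+K_1\re(u,v),\qquad K_1=\ell^C\sqrt K .
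\end{equation}
If $v$ is a dummy or $\re(u,v)\le\ro(u,v)$, we output $\Delta^{\mathrm e}_{uv}$. By Lemma~\ref{lem:basic}(c), it is as accurate as claimed.

\paragraph{Placement.}
Now let $u,v\notin W'$ with $\ro(u,v)<\re(u,v)$, and put $\tau_0=(1+\sqrt{2\kappa})K_1\ro(u,v)$. If $\tau_0\ge1$, output $0$. Otherwise $v$ is heavy. By Markov's inequality, the neighbors $a$ of $v$ with $\ro(v,a)^2\le2\kappa/D_v$ have total weight $\sum_ac_{va}\ge D_v/4$. By Lemma~\ref{lem:basic}(a), there are at least $\sqrt{D_v}/(8\lambda^2)$ of them. We use as anchors those that lie in $A'$. Let $N=\lceil C\lambda^{-2}\log n\rceil$. Since $\tau_0\ge\sqrt{K/D_v}$, with high probability every subinterval of $[0,1]$ of length $\tau_0$ contains the positions of at least $4N$ anchors.

Sort the anchors by $\Delta_a:=\Delta^{\mathrm e}_{ua}$ in increasing order, and cut the list into consecutive groups of between $N$ and $2N$ anchors. Call a group \emph{positive} if its comparisons $Y_{va}$ have positive sum. Output the smallest $\Delta_a$ in the first positive group, or the largest $\Delta_a$ if no group is positive.

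Let $s=x_u-x_v$, $s_a=x_u-x_a$ and $\tau=\tau_0+|s|/100$. Since $\re(u,a)\le\ro(u,v)+\ro(v,a)$, inequality~\eqref{eq:even} gives
\[
|\Delta_a-s_a|\le\tfrac1{100}|s_a-s|+\tau .
\]
Thus $\Delta_a>s+\tau$ implies $x_a<x_v$, and $\Delta_a<s-\tau$ implies $x_a>x_v$. The groups do not depend on the noise in the $Y_{va}$. By Hoeffding's inequality, with high probability every group lying above $s+\tau$ is positive, and no group lying below $s-\tau$ is.

Suppose the output exceeds $s+7\tau$. Its anchor then has $s_a>s+4\tau$, so at least $4N$ anchors have $s_a\in[s+3\tau,s+4\tau]$. Their estimates lie in $(s+\tau,s+6\tau)$. That range therefore contains a whole group, which is positive and precedes the output, a contradiction. If the output is below $s-7\tau$, then likewise $4N$ anchors have estimates in $(s-6\tau,s-\tau)$. The output is then not the largest estimate, and its group is not positive, again a contradiction.

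So the error is at most $7\tau\le|s|/10+7\tau_0$, and $\tau_0\ls\sqrt K\,r(u,v)$ by Lemma~\ref{lem:basic}(c). All the new estimates are $W'$-local, and a union bound finishes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:robust}}

With high probability, for every $b$ and every $t\in[0,1]$,
\begin{equation}\label{eq:overlap}
\sum_{a\in A}c_{ab}\,r(a,b)\,\ind\{|t-x_a|\le8Kr(a,b)\}\ls K .
\end{equation}
Indeed, it suffices to check this at multiples of $1/n$, with $9$ in place of $8$. The mean is then at most $18K\kappa$, and each term is $\ls1$ by~\eqref{eq:cr}, so Lemma~\ref{lem:chernoff} applies.

Fix a ruler $b$. Let $\delta_a=4Kr(a,b)$ for $a\in U$, and $\delta_a=0$ for the dummies. Then $4Kr(a,a')\le\delta_a+\delta_{a'}$ for all pairs. As in McShane's extension~\cite{McS}, define
\[
\psi(t)=\min_a\big(z_a-x_a+\delta_a+\tfrac14|t-x_a|\big),
\]
where the minimum includes the dummies. This function is $\frac14$-Lipschitz, and~\eqref{eq:distort} gives $|\psi(x_a)-(z_a-x_a)|\le\delta_a$. So $\varphi(t)=t+\psi(t)$ is a bijection of $[0,1]$ with slopes in $[\frac34,\frac54]$, and $|\varphi^{-1}(z_a)-x_a|\le2\delta_a$. The variances of $F_b^z$ and $F_b^z\circ\varphi$ agree within a factor $2$, and
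\[
|F_b^z(\varphi(t))-F_b^x(t)|\le\sum_a|f_{ab}|\,\ind\{|t-x_a|\le8Kr(a,b)\}.
\]
By~\eqref{eq:cr}, each term with $a\in\{u,v\}$ has squared $L^2$ norm $\ls Kf_{ab}^2/c_{ab}$. By Cauchy--Schwarz and~\eqref{eq:overlap}, the sum over $A$ has squared $L^2$ norm $\ls K^2\sum_{a\in A}f_{ab}^2/c_{ab}$. Both are covered by the second term of $\cV$, which does not depend on $z$. \qed

\subsubsection{Proof of Lemma~\ref{lem:flow}}

Let $\HH$ be the space of continuous functions on $[0,1]$ that vanish at both ends and are linear between multiples of $1/n$. For $y,h\in\HH^V$, put
\[
\cE(y,h)=K\int\big(|y'|^2+|h'|^2\big)+\frac1K\sum_{a,b}c_{ab}\int(y_a-h_b)^2 .
\]
This is the energy of an ideal network in which every item is both a node, with potential $y_a$, and a ruler, with potential $h_b$. We show in three steps that the sampled network is nearly as strong, and then apply Thomson's principle. We often use $\int\eta^2\le\int(\eta')^2$ for $\eta\in\HH$.

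Let $p=(h+y)/2$ and $g=(h-y)/2$. Then
\[
\sum_{a,b}c_{ab}(y_a-h_b)^2+|y|^2+|h|^2=2p^\top S_-^2p+2g^\top S_+^2g .
\]
So~\eqref{eq:trace} gives $p^\top S_-p+g^\top S_+g\le\cE$ at every $t$. Together with Lemma~\ref{lem:basic}(b), this yields, at every $t$,
\begin{equation}\label{eq:T}
\begin{gathered}
\big((m_a-m_b)\cdot h\big)^2\le\re(a,b)^2\,\cE,\qquad(m_a\cdot h-m_b\cdot y)^2\le\ro(a,b)^2\,\cE,\\
Q_a(h)\le10\kappa\,\cE,\qquad Q_a(y)\le10\kappa\,\cE .
\end{gathered}
\end{equation}
Lemma~\ref{lem:chernoff} and the bound $c_{ab}\le\sqrt{D_a}$ show that, with high probability,
\begin{equation}\label{eq:degrees}
\frac q4D_a\le\sum_{b\in B}c_{ab}\le3qD_a\ \text{ for heavy }a,\qquad
\sum_{a\in B\text{ heavy}}\frac{c_{ab}}{D_a}\le3q\kappa\ \text{ for all }b .
\end{equation}
By~\eqref{eq:cs}, we also have $\sum_{a\text{ light}}c_{ab}\le K\kappa$ for all $b$.

\paragraph{Step 1: keeping only the rulers in $B$.}
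Let
\[
R_b(y)=\min_{\eta\in\HH}\Big[K\int(\eta')^2+\frac1K\sum_ac_{ab}\int(y_a-\eta)^2\Big],\qquad
\cE^*(y)=\min_h\cE(y,h)=K\int|y'|^2+\sum_bR_b(y).
\]
Take $\eta=m_b\cdot y$ for heavy $b$, and $\eta=0$ for light $b$. By Lemma~\ref{lem:basic}(a) and~\eqref{eq:T}, this shows $R_b\lesssim\kappa K^{-1/2}\cE^*$. Lemma~\ref{lem:chernoff} then gives $qK\int|y'|^2+\sum_{b\in B}R_b\ge q\cE^*/4$ with high probability. Define
\[
\cE_B(y,h)=qK\int|y'|^2+K\sum_{b\in B}\int(h_b')^2+\frac1K\sum_{a\in V,\,b\in B}c_{ab}\int(y_a-h_b)^2 .
\]
Given $y\in\HH^V$ and $h\in\HH^B$, extend $h$ outside $B$ by the minimizers in $R_b$. Then
\begin{equation}\label{eq:step1}
\cE\le\cE^*+\cE_B\le5\cE_B/q .
\end{equation}

\paragraph{Step 2: removing the nodes that are rulers.}
Let $\cE_B^\circ$ be $\cE_B$ without the terms that involve $y_a$ for $a\in B$. Given $y$ outside $B$ and $h$ on $B$, choose those $y_a$ to minimize $\cE_B$, and extend $h$ as in Step~1. Compare each such $y_a$ with $m_a\cdot h$ if $a$ is heavy, and with $0$ if $a$ is light. This gives
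\begin{align*}
\cE_B-\cE_B^\circ\le{}&\kappa\sum_{b\in B}\int h_b^2+qK\sum_{a\in B\text{ heavy}}\int(m_a\cdot h')^2\\
&+\frac2K\sum_{a,b\in B}c_{ab}\int(h_b-m_b\cdot y)^2+\frac2K\sum_{a,b\in B}c_{ab}\int(m_a\cdot h-m_b\cdot y)^2 .
\end{align*}
The first term is at most $\kappa\cE_B/K$. The second is at most $3q^2\kappa\cE$, by Jensen's inequality and~\eqref{eq:degrees}. In the third, the heavy $b$ contribute at most $6q\cE_B$, by~\eqref{eq:degrees} and~\eqref{eq:cs}. The light $b$ contribute at most $4\int(|h|^2+\kappa|y|^2)\le4\kappa\cE/K$, by Lemma~\ref{lem:basic}(b).

For the fourth term, consider the quadratic forms
\[
X_{ab}=\frac{c_{ab}}K\int\big[(m_a\cdot h-m_b\cdot y)^2+(m_b\cdot h-m_a\cdot y)^2\big].
\]
By~\eqref{eq:T}, $\sum_aX_{ab}\le2\kappa\cE/K$ for each $b$. Writing $m_a\cdot h-m_b\cdot y=(m_a\cdot h-y_a)+(y_a-h_b)+(h_b-m_b\cdot y)$ and using~\eqref{eq:cs} gives $\sum_{a<b}X_{ab}\le9\cE$. Let $\xi_a=\ind\{a\in B\}$. Apply Lemma~\ref{lem:chernoff} twice, first to the adapted sum over $b$ and then to the sum over $a$. With high probability,
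\[
\sum_b\xi_b\sum_{a<b}\xi_aX_{ab}\le2q\sum_a\xi_a\sum_{b>a}X_{ab}+q^2\cE\lesssim q^2\cE .
\]
By~\eqref{eq:step1}, the four terms total $O(q\kappa+\kappa/(qK))\,\cE_B\le\cE_B/2$. So the extension satisfies $\cE\le10\,\cE_B^\circ/q$.

\paragraph{Step 3: sampling the nodes and their positions.}
For $h\in\HH^B$, let
\[
N_{a,t}(h)=\frac1K\min_{s\in\mathbb R}\sum_{b\in B}c_{ab}(h_b(t)-s)^2,\qquad
\cB(h)=K\sum_{b\in B}\int(h_b')^2+\sum_{a\notin B}\int_0^1N_{a,t}(h)\,dt .
\]
For heavy $a\notin B$, let $y_a(t)$ be the minimizing $s$, which is a weighted mean of the $h_b(t)$. For light $a\notin B$, let $y_a=0$. Jensen's inequality, \eqref{eq:degrees} and~\eqref{eq:cs} give $\cE_B^\circ\lesssim\kappa\cB$. By Step~2, $h$ has an extension with $\cE\lesssim\kappa\cB/q$. By~\eqref{eq:T}, it follows that
\[
N_{a,t}\le Q_a(h(t))/K\lesssim\kappa^2\cB/(qK).
\]
Given $B$, the other items join $A$ independently, each with probability at least $q$. Also $\E N_{a,\bar x_a}\ge\int N_{a,t}\,dt$, because $N_{a,t}$ is convex in $t$ between multiples of $1/n$. Apply Lemma~\ref{lem:chernoff} once more. With high probability, every $h\in\HH^B$ has an extension $(y,h)$ with
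\begin{equation}\label{eq:network}
\cE\lesssim\frac\kappa q\,\cB(h)\lesssim\frac\kappa{q^2}\Big[K\sum_{b\in B}\int(h_b')^2+\sum_{a\in A}N_{a,\bar x_a}(h)\Big].
\end{equation}

\paragraph{Step 4: Thomson's principle.}
Build an electrical network as follows. Each ruler $b$ is a path on $\{0,1/n,\dots,1\}$ with resistances $1/n$ and both ends grounded. Each $a\in U$ is attached to the point $\bar x_a$ of that path by a resistance $\theta_a/c_{ab}$. If the attachments carry currents $f_{ab}$, then the current along path $b$ is $F_b^{\bar x}$ up to an additive constant. The least energy compatible with $f$ is therefore $\cV(f;\bar x)$. The principles of Thomson and Dirichlet~\cite[Chapter~2]{LP} give
\[
\min_f\cV(f;\bar x)=\sup_{s\in\mathbb R^U,\,h\in\HH^B}\frac{(\sigma\cdot s)^2}{\cF},\qquad
\cF=\sum_{b\in B}\int(h_b')^2+\sum_{a\in U,\,b\in B}\frac{c_{ab}}{\theta_a}\big(s_a-h_b(\bar x_a)\big)^2 .
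\]
By~\eqref{eq:network}, $h$ has an extension with $\cE\ls K\cF$. Since $u$ is heavy, \eqref{eq:degrees} and~\eqref{eq:T} give
\[
\frac q4D_u\big(s_u-m_u\cdot h(\bar x_u)\big)^2\le2K\cF+2Q_u(h(\bar x_u))\ls K\cF ,
\]
and likewise for $v$ if it is not a dummy. Moreover,
\[
\big(m_u\cdot(h(\bar x_u)-h(\bar x_v))\big)^2\le D_u^{-1/2}\,|\bar x_u-\bar x_v|\,\cE/K,\qquad
\big((m_u-m_v)\cdot h(\bar x_v)\big)^2\le\re(u,v)^2\,\cE .
\]
If $v$ is a dummy, then $h(\bar x_v)=0$ and the last bound is not needed. Adding these bounds and using $1/n\le\re(u,v)$, we obtain
\[
(\sigma\cdot s)^2\ls\big(K\re(u,v)^2+\re(u,v)|x_u-x_v|\big)\cF ,
\]
which proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:league}}

For $u\in V_i$, Lemma~\ref{lem:basic}(a) gives $D_u\le1+Ca_i\sqrt{D_u}$. So $D_u\lesssim a_i^2$ and $c^*_{uw}\lesssim\lambda^2a_i$. Conversely, consider the weighting that equals $\lambda^2a_i/10$ on the edges of league $i$ and is zero elsewhere. For $u,w\in V_i$, the vector $m_u-m_w$ is orthogonal to the constants and has squared length at most $2/d_i$. The spectral assumption then gives $r(u,w)^2\le50/a_i^2$, so this weighting is admissible. By Proposition~\ref{prop:fixed}(a), $c^*\asymp\lambda^2a_i$ inside league $i$, and $D_u\asymp a_i^2$.

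Let $\Pi$ project onto the vectors that are constant on each league. Let $\Gamma$ be diagonal with entries $a_i^2$ on $V_i$. The Laplacian of the internal edges is comparable to $\Gamma(I-\Pi)$, and the Laplacian $L_{\rm ext}$ of the other edges is $\lesssim\Gamma$. Hence, as quadratic forms,
\[
I+L\asymp\Gamma(I-\Pi)+\Pi(I+L_{\rm ext})\Pi,\qquad D+c^*\gtrsim\Gamma .
\]
Let $\nu_i$ be the uniform probability vector on $V_i$. Since $c^*_{uw}\lesssim\sqrt{\Gamma_{ww}}$, we have $m_u^\top\Gamma^{-1/2}m_u\lesssim1/D_u$. Since $u$ has boundedly many external edges, $|\Pi m_u-\nu_i|\lesssim1/a_i$. Therefore both $\|m_u\|_+$ and $\|m_u-\nu_i\|_-$ are $O(1/a_i)$. For $u\in V_i$ and $v\in V_j$ it follows that
\[
\ro(u,v)^2\asymp r(u,v)^2\asymp a_i^{-2}+a_j^{-2}+\|\nu_i-\nu_j\|_-^2,\qquad
\|\nu_i-\nu_j\|_-^2\asymp\beta_{ij}^\top(I+\Lambda)^{-1/2}\beta_{ij}.
\]
The internal edges thus contribute $O(1)$ to $\kappa_u$. An external edge has weight $O(\min\{a_i,a_j\})$ and $\ro^2\lesssim1/a_i+1/a_j$, so it also contributes $O(1)$. Hence $\kappa\lesssim1$, and Lemma~\ref{lem:basic} gives $\rho\asymp r$. \qed

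\section{Discussion}

On graphs of small coherence, equations~\eqref{eq:main} determine how well each pair of items can be ordered, and this accuracy is attainable in polynomial time. The main case left open is that of large coherence. There the theorems still apply to any admissible weighting and to any supergraph, but the resulting bounds need not match. Example~(5) suggests that a formula for all graphs must limit how much a single vertex can conduct.

We have also assumed that $\lambda$ is known, and we have not optimized the power of $\log n$ in Theorem~\ref{thm:upper}. Finally, the lower bound of Corollary~\ref{cor:risk} applies to the larger class of strongly stochastically transitive matrices. Our estimator uses the exact form of the noisy sorting model, and we do not know the matching rate for that class under a single random design.

\begin{thebibliography}{99}

\bibitem{BM} M.~Braverman and E.~Mossel. Noisy sorting without resampling. In \emph{Proceedings of SODA}, 2008.

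\bibitem{CS} L.~Caffarelli and L.~Silvestre. An extension problem related to the fractional Laplacian. \emph{Communications in Partial Differential Equations}, 32, 2007.

\bibitem{CR} E.~J. Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Foundations of Computational Mathematics}, 9, 2009.

\bibitem{CM} G.~T. Cantwell and C.~Moore. Belief propagation for permutations, rankings, and partial orders. arXiv:2110.00513, 2021.

\bibitem{Chen} Y.~Chen. Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821, 2023.

\bibitem{CP} M.~B. Cohen and R.~Peng. $\ell_p$ row sampling by Lewis weights. In \emph{Proceedings of STOC}, 2015.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem{HOX} B.~Hajek, S.~Oh, and J.~Xu. Minimax-optimal inference from partial rankings. In \emph{Advances in Neural Information Processing Systems}, 2014.

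\bibitem{HLX} R.~Han, Y.~Luo, and Y.~Xu. Bradley--Terry model under general comparison graphs. arXiv:2610.06237, 2026.

\bibitem{HOS} J.~M. Hendrickx, A.~Olshevsky, and V.~Saligrama. Graph resistance and learning from pairwise comparisons. arXiv:1902.00141, 2019.

\bibitem{LP} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{MWR} C.~Mao, J.~Weed, and P.~Rigollet. Minimax rates and efficient algorithms for noisy sorting. arXiv:1710.10388, 2017.

\bibitem{McS} E.~J. McShane. Extension of range of functions. \emph{Bulletin of the American Mathematical Society}, 40, 1934.

\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem{PMMWC} A.~Pananjady, C.~Mao, V.~Muthukumar, M.~J. Wainwright, and T.~A. Courtade. Worst-case vs average-case design for estimation from fixed pairwise comparisons. arXiv:1707.06217, 2017.

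\bibitem{Shah} N.~B. Shah, S.~Balakrishnan, J.~Bradley, A.~Parekh, K.~Ramchandran, and M.~J. Wainwright. Estimation from pairwise comparisons: sharp minimax bounds with topology dependence. \emph{Journal of Machine Learning Research}, 17(58), 2016.

\bibitem{SS} D.~A. Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM Journal on Computing}, 40, 2011.

\bibitem{Tropp} J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12, 2012.

\bibitem{YM} Y.~Yang and C.~Ma. Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030, 2026.

\end{thebibliography}

\end{document}
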